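\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{experiment}{Experiment}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\yh}{\widehat{y}_0}

\title{\bf Two Rotations Suffice: A Short Proof of the Tradeoff Between
Overparameterization and Membership Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that interpolates its training data responds differently to points it
has seen and points it has not. Tan, Mason, Javadi, and Baraniuk quantified this
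effect for minimum-norm linear regression on Gaussian data by finding the two
asymptotic output distributions, the optimal \emph{membership inference} attack,
and its advantage. Their proof relies on a generalized Marchenko--Pastur theorem
and on the mean of the pseudoinverse of a singular Wishart matrix. In this paper,
we give a short, self-contained proof that uses neither. Rotating the features
and then the samples shows that the prediction at a non-member is exactly a
Gaussian scale mixture whose variance is an explicit function of chi-squared
variables. The theorem then follows from the law of large numbers. The argument
gives convergence in total variation, uniformly in the queried point, and does
not need the number of parameters to be proportional to the number of samples.
\end{abstract}

\section{Introduction}

The predictions of a trained model can reveal whether a given record was used to
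train it. Detecting this is the task of \emph{membership inference} (MI)
\cite{shokri,yeom}. Overparameterized models are natural targets, because they
reproduce the labels of their training points exactly, noise included.

Tan, Mason, Javadi, and Baraniuk \cite{tan} made this intuition precise for
minimum-norm least squares with $n$ Gaussian samples and $p>n$ parameters. Their
main theorem \cite[Theorem~3.2]{tan} states that the prediction at a given point
is asymptotically a centered Gaussian, with one explicit variance for members
and another for non-members. The best attack therefore thresholds the magnitude
of the prediction, and in large models it improves as parameters are added.

All of the difficulty is in the non-member case, which \cite{tan} treats in two
stages. To obtain normality, two quadratic forms are written as limits of
resolvents with vanishing regularization, and their convergence rests on a
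generalized Marchenko--Pastur theorem \cite{rubio}. To obtain the variance, a
separate calculation uses the mean of the pseudoinverse of a singular Wishart
matrix \cite{cook}.

\emph{In this paper, we replace both stages by one exact identity, proved by
rotating the design matrix on the right and then on the left.} After these
rotations, the only thing we need to know about the matrix is the distance from
one row to the span of the others. No eigenvalue is estimated, and the only limit
theorem used is that $\chi^2_k/k\to1$ in probability.

{\bf Related work.}~
The closest argument to ours is the risk calculation of Belkin, Hsu, and Xu
\cite{belkin} in the same regression model. They treat the omitted features as
noise and use the chi-squared law of the reciprocal of a diagonal entry of an
inverse Wishart matrix. Following \cite{dasgupta}, they also exchange a random
subspace for a random direction. We borrow all three ideas. Their results concern
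the mean and concentration of the risk, and the concentration proof needs bounds
on extreme singular values and on Gaussian quadratic forms, which an exact law
lets us avoid. Our second rotation is the classical device for deriving the
distribution of Hotelling's $T^2$; see Wijsman \cite{wijsman}. Cook and Forzani
\cite{cook} also use invariance, to compute moments.

With fewer parameters than samples, exact chi-squared representations go back at
least to Breiman and Freedman \cite{breiman}. Dorseuil, Atif, and Capp\'e
\cite{dorseuil} recently applied one to MI. Their derivation requires an
invertible sample covariance matrix, which is unavailable here. Heavier tools
reach more general models, including ridgeless regression with general covariance
\cite{han} and MI for logistic regression \cite{blessing}. We know of no proof of
the theorem considered here other than the one in \cite{tan}.

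{\bf Contributions.}~
The individual devices above are standard. We combine them as follows, without
relying on any of the cited results.
\begin{enumerate}
\item We find the exact law of the non-member prediction in terms of four
independent scalar variables (Lemma~\ref{lem:exact}).
\item We deduce the whole of the main theorem of \cite{tan}, in total variation
and assuming only that $n\to\infty$ and $p-n\to\infty$ (Theorem~\ref{thm:main}).
\item As a by-product, which the proof does not need, we bound the finite-sample
error by $\frac{2}{n-2}+\frac{2}{p-n-1}$ (Proposition~\ref{prop:rate}).
\end{enumerate}

\section{The Membership Inference Setting}

Fix positive integers $n,p,D$ with $n+1<p\le D$ and a noise level $\sigma\ge0$.
A subscript $p$ selects the first $p$ entries of a vector or the first $p$
columns of a matrix, and a subscript $\bar p$ selects the rest. We write
$\dagger$ for the Moore--Penrose inverse, $\Phi$ for the standard normal
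distribution function, and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ for total variation
distance. The query $x_0\in\R^D$ satisfies $x_{0,p}\neq0$. It may be
deterministic, or random and independent of the draws below.

\begin{experiment}\label{exp:mi}
All draws are independent.
\begin{enumerate}
\item Draw $\beta\sim\cN(0,I_D/D)$, $\epsilon\sim\cN(0,\sigma^2I_n)$, and an
$n\times D$ matrix $X$ of independent $\cN(0,1)$ entries.
\item Draw a fair bit $m$. If $m=1$, overwrite a uniformly chosen row $k$ of $X$
with $x_0^\top$.
\item Form the labels $y=X\beta+\epsilon$ and the prediction
$\yh=x_{0,p}^\top X_p^\dagger y$.
\item The adversary sees $(x_0,\yh)$ and returns a guess $A(x_0,\yh)\in\{0,1\}$
for $m$.
\end{enumerate}
\end{experiment}

Taking $x_0\sim\cN(0,I_D)$ gives the MI experiment of \cite{tan}, which is
adapted from \cite{yeom}. We write $P_m$ for the law of $\yh$ given $m$ and $x_0$.

\begin{definition}[\cite{yeom}]
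An adversary $A$ has \emph{membership advantage}
\[
\Adv(A):=\Pr(A(x_0,\yh)=1\mid m=1)-\Pr(A(x_0,\yh)=1\mid m=0).
\]
\end{definition}

\section{Theoretical Results}

\subsection{Optimal Attacks Via Total Variation}

We start with the usual likelihood ratio argument, stated so that it allows for
an error in the output distributions.

\begin{proposition}\label{prop:test}
Suppose that $\TV(P_0,Q_0)+\TV(P_1,Q_1)\le\delta$ for every $x_0$, where
$Q_0,Q_1$ have densities $q_0,q_1$ depending measurably on $x_0$. Let
$A^*=\mathbf 1[q_1(\yh)>q_0(\yh)]$ and $\Delta=\int(q_1-q_0)_+$. Then
\begin{equation}\label{eq:sandwich}
\E_{x_0}[\Delta]-\delta\;\le\;\Adv(A^*)\;\le\;\sup_A\Adv(A)
\;\le\;\E_{x_0}[\Delta]+\delta .
\end{equation}
\end{proposition}

\begin{proof}
Given $x_0$, an adversary that answers $1$ on the set $E$ has advantage
$P_1(E)-P_0(E)$, which is within $\delta$ of $\int_E(q_1-q_0)$. This integral is
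at most $\Delta$, with equality for $E=\{q_1>q_0\}$. Now average over $x_0$,
which is independent of $m$.
\end{proof}

\subsection{Minimum-Norm Regression with Gaussian Data}

The following is \cite[Theorem~3.2]{tan}, with a weaker growth assumption and an
explicit mode of convergence. Its proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
In Experiment~\ref{exp:mi}, set
\[
\sigma_0^2:=\frac np\left(\frac1D+\frac{1+\sigma^2-\frac pD}{p-n-1}\right)
\|x_{0,p}\|^2
\quad\text{and}\quad
\sigma_1^2:=\sigma^2+\frac{\|x_0\|^2}{D}.
\]
Let $n\to\infty$ and $p-n\to\infty$, as happens when
$p/n\to\gamma\in(1,\infty)$, with $D\ge p$, $\sigma$, and $x_0$ varying
arbitrarily. Then
\begin{equation}\label{eq:laws}
P_1=\cN(0,\sigma_1^2)
\quad\text{and}\quad
\delta:=\TV\bigl(P_0,\cN(0,\sigma_0^2)\bigr)\to0,
\end{equation}
and $\delta$ does not depend on $x_0$. When $\sigma_1>\sigma_0$, the optimal
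adversary for these two Gaussians is
\begin{equation}\label{eq:attack}
A^*(x_0,\yh)=\mathbf 1\bigl[\yh^{\,2}>\alpha^2\bigr],
\quad\text{where}\quad
\alpha:=\sqrt{\frac{\sigma_0^2\sigma_1^2\log(\sigma_1^2/\sigma_0^2)}
{\sigma_1^2-\sigma_0^2}},
\end{equation}
and its advantage in distinguishing them is
\begin{equation}\label{eq:gap}
\Delta=2\left\{\Phi\left(\frac{\alpha}{\sigma_0}\right)
-\Phi\left(\frac{\alpha}{\sigma_1}\right)\right\}.
\end{equation}
When $\sigma_1<\sigma_0$, the inequality in Eq.~\eqref{eq:attack} and the sign in
Eq.~\eqref{eq:gap} are reversed. When $\sigma_1=\sigma_0$, take $A^*=0$ and
$\Delta=0$. In the experiment itself, both $\Adv(A^*)$ and $\sup_A\Adv(A)$ lie
within $\delta$ of $\E_{x_0}[\Delta]$.
\end{theorem}

\begin{remark}
The condition $x_{0,p}\ne0$ holds almost surely for a Gaussian query and is
implicit in \cite{tan}. It cannot be dropped, since otherwise $\yh=0$ for both
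values of $m$.
\end{remark}

\begin{remark}
Eq.~\eqref{eq:laws} implies that, given $m$, the ratio $\yh/\sigma_m$ converges
weakly to $\cN(0,1)$ along every sequence of queries. Total variation gives more:
it controls all adversaries at once, and so shows that $A^*$ is asymptotically
optimal for the true output distributions.
\end{remark}

To see the tradeoff in these formulas, put $\sigma_0^2$ over a common denominator:
\begin{equation}\label{eq:var}
\sigma_0^2=\|x_{0,p}\|^2\cdot\frac np\cdot\frac{D\sigma^2+D-n-1}{D\,(p-n-1)}.
\end{equation}
Take $x_0\sim\cN(0,I_D)$, fix $\sigma$, and let $p/n\to\gamma$ and
$n/D\to\kappa$. Then $\sigma_1^2\to1+\sigma^2$ and
$\sigma_0^2\to(1+\sigma^2-\kappa)/(\gamma-1)$ in probability. For $\gamma>2$, the
second limit is below the first and decreases in $\gamma$ at fixed $\kappa$.
Since $\Delta=\max_{a>0}2\{\Phi(a/\sigma_0)-\Phi(a/\sigma_1)\}$ in this range,
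the limiting advantage increases with the number of parameters.

\section{Discussion and Conclusions}

We have derived the overparameterization--privacy theorem of \cite{tan} from
rotational symmetry and the law of large numbers. Besides removing the two random
matrix theorems, the exact law removes two further tasks. There is no
regularization limit to interchange with $n\to\infty$. There is also no need to
match the variance of a weak limit to a separately computed second moment,
because the Gaussian shape and the value of $\sigma_0^2$ are read off the same
formula.

That formula is also useful at finite size. The non-asymptotic density in
\cite{tan} is an integral over $nD+D$ variables, whereas Lemma~\ref{lem:exact}
expresses it as an average of Gaussian densities over three scalars.

\appendix

\section{Limitations}

The argument uses the isotropic Gaussian design and Gaussian coefficients assumed
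in the theorem, and we make no claim for other data models. We do not treat the
separate result of \cite{tan} on ridge regression.

\section{Proofs}\label{app:proofs}

\subsection{An Exact Law for the Non-Member Prediction}

\begin{lemma}\label{lem:exact}
Let $Z\sim\cN(0,1)$, $R\sim\chi^2_{p-n+1}$, $T\sim\chi^2_{D-p}$ (zero if $p=D$),
and $B$ be independent, where $B$ is distributed as
$(g_1^2+\dots+g_n^2)/(g_1^2+\dots+g_p^2)$ for $g\sim\cN(0,I_p)$. Then $P_0$ is
the law of $\sqrt V\,Z$, where
\begin{equation}\label{eq:exact}
V=\|x_{0,p}\|^2\cdot B\cdot\frac{D\sigma^2+R+T}{D\,R}.
\end{equation}
\end{lemma}

\begin{proof}
When $m=0$, the prediction is linear in $u:=x_{0,p}$, so we may assume $\|u\|=1$.
The matrix $W:=X_pX_p^\top$ is almost surely invertible, and
$X_p^\dagger=X_p^\top W^{-1}$. Put $T:=D\|\beta_{\bar p}\|^2\sim\chi^2_{D-p}$ and
$\tau^2:=\sigma^2+T/D$, which are independent of $X_p$. Given
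$(X_p,\beta_{\bar p})$, the vector
$y=X_p\beta_p+X_{\bar p}\beta_{\bar p}+\epsilon$ is a sum of three independent
centered Gaussians, with total covariance $W/D+\tau^2I_n$. Hence
$\yh=u^\top X_p^\top W^{-1}y$ is conditionally $\cN(0,V)$, where
\[
V=\frac{\|v\|^2}{D}+\tau^2\,v^\top W^{-1}v,
\qquad v:=W^{-1/2}X_pu .
\]
It remains to find the law of $V$.

\emph{Rotate the features.} For an orthogonal $p\times p$ matrix $O$, replacing
$X_p$ by $X_pO$ preserves its law, leaves $W$ unchanged, and has the same effect
on $v$ as replacing $u$ by $Ou$. So $V$ has the same law for every unit vector
$u$, and we may take $u=g/\|g\|$, uniform on the sphere and independent of
$(X_p,T)$. The $n$ rows of $W^{-1/2}X_p$ are orthonormal. Given $(X_p,T)$, the
vector $v$ is therefore distributed as the first $n$ coordinates of $u$. Thus $v$
is independent of $(X_p,T)$, and $B:=\|v\|^2$ has the stated law.

\emph{Rotate the samples.} Condition on $(v,T)$ and choose an orthogonal
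$n\times n$ matrix $U$ with $Uv=\|v\|e_1$. Then $G:=UX_p$ again has independent
$\cN(0,1)$ entries, and
\[
v^\top W^{-1}v=B\,\bigl[(GG^\top)^{-1}\bigr]_{11}=:B/R .
\]
By the Schur complement formula, $R$ is the squared distance from the first row
of $G$ to the span of the other $n-1$ rows. This is the squared length of a
standard Gaussian vector projected onto an independent subspace of dimension
$p-n+1$. So $R\sim\chi^2_{p-n+1}$ whatever the value of $(v,T)$. Hence $B,R,T$
are independent and $V=B(1/D+\tau^2/R)$, which is Eq.~\eqref{eq:exact}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\varphi_s$ for the density of $\cN(0,s^2)$.

\emph{Members.} Let $m=1$. Since $x_{0,p}\neq0$ and $n<p$, the rows of $X_p$ are
almost surely linearly independent. So $X_pX_p^\dagger y=y$, and
$\yh=y_k=x_0^\top\beta+\epsilon_k\sim\cN(0,\sigma_1^2)$.

\emph{Non-members.} Let $m=0$. Dividing Eq.~\eqref{eq:exact} by
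Eq.~\eqref{eq:var} shows that $\yh/\sigma_0$ is distributed as $\sqrt\rho\,Z$,
where
\begin{equation}\label{eq:rho}
\rho:=\frac{V}{\sigma_0^2}
=\frac{B}{n/p}\cdot\frac{p-n-1}{R}\cdot\frac{D\sigma^2+R+T}{D\sigma^2+D-n-1}.
\end{equation}
This does not involve $x_0$, so neither does $\delta$. Here
$R+T\sim\chi^2_{D-n+1}$, and the last factor lies between $1$ and
$(R+T)/(D-n-1)$. Since $n$, $p$, $p-n$, and $D-n$ all tend to infinity, the law
of large numbers sends each of the three factors to $1$ in probability.

For $0<s\le t$ we have $\varphi_t\ge(s/t)\varphi_s$ pointwise, so the total
variation distance $\int(\varphi_s-\varphi_t)_+$ is at most $1-s/t$. Conditioning
on $\rho$ and using bounded convergence gives
\[
\delta\le\E\Bigl[1-\sqrt{\min(\rho,1/\rho)}\Bigr]\to0 .
\]

\emph{The adversary.} Apply Proposition~\ref{prop:test} with
$q_m=\varphi_{\sigma_m}$. Taking logarithms, $q_1(t)>q_0(t)$ exactly when
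\[
t^2\left(\frac1{\sigma_0^2}-\frac1{\sigma_1^2}\right)
>\log\frac{\sigma_1^2}{\sigma_0^2}.
\]
This set is $\{t^2>\alpha^2\}$ if $\sigma_1>\sigma_0$, is $\{t^2<\alpha^2\}$ if
$\sigma_1<\sigma_0$, and is empty if $\sigma_1=\sigma_0$. Since
$\int_{-\alpha}^{\alpha}q_m=2\Phi(\alpha/\sigma_m)-1$, integrating $q_1-q_0$ over
the set gives the stated $\Delta$ in each case. The last claim of the theorem is
Eq.~\eqref{eq:sandwich}.
\end{proof}

\section{An Error Bound in the Non-Asymptotic Regime}

The exact law also yields a rate, which is of order $1/n$ when
$p/n\to\gamma>1$. Nothing above depends on this section.

\begin{proposition}\label{prop:rate}
For $n\ge3$ and $n+1<p\le D$, the error in Theorem~\ref{thm:main} satisfies
\[
\delta\le\frac{2}{n-2}+\frac{2}{p-n-1}.
\]
\end{proposition}

\begin{proof}
Recall that $\E[1/\chi^2_j]=1/(j-2)$ for $j\ge3$. Together with $\E B=n/p$ and
$\E T=D-p$, this gives $\E V=\sigma_0^2$ in Eq.~\eqref{eq:exact}, so $\E\rho=1$.

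Fix a Borel set $E$ and let $h(r)=\Pr(\sqrt r\,Z\in E)$ for $r>0$.
Differentiating the $\cN(0,r)$ density twice in $r$ gives
\[
h''(r)=\frac{1}{4r^2}\,\E\bigl[H(Z)\,\mathbf 1[\sqrt r\,Z\in E]\bigr],
\qquad H(z):=z^4-6z^2+3 .
\]
Since $\E H(Z)=0$ and $\E H(Z)^2=24$, we have
$|h''(r)|\le\E|H(Z)|/(8r^2)\le1/r^2$. Both functions $\pm h(r)-\log r$ are
therefore convex, and Jensen's inequality gives
$|\E h(\rho)-h(1)|\le-\E\log\rho$. Taking the supremum over $E$ yields
$\delta\le-\E\log\rho$.

For $S\sim\chi_j^2$ with $j\ge3$ and any $c\ge0$,
\[
\log(c+j-2)\le\E\log(c+S)\le\log(c+j).
\]
Both bounds are Jensen's inequality, the lower one for the convex function
$t\mapsto\log(c+1/t)$ and the variable $1/S$. Apply them in Eq.~\eqref{eq:rho} to
the numerator and denominator of $B$, to $R$, and to $R+T$. The last factor of
$\rho$ has nonnegative expected logarithm, and the first two give
\[
-\E\log\rho\le\log\frac{n}{n-2}+\log\frac{p-n+1}{p-n-1}
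\le\frac2{n-2}+\frac2{p-n-1}.\qedhere
\]
\end{proof}

\end{document}
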